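\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\PX}{\mathcal{P}(\mathcal{X})}
\newcommand{\PY}{\mathcal{P}(\mathcal{Y})}

\begin{document}

\title{An elementary proof of the parametric expression for the inverse
of Marton's error exponent on finite alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jitsumatsu found an exact two-parameter expression for the inverse of
Marton's error exponent. It applies to memoryless sources on finite
alphabets, with a finite distortion measure under which every letter can be
reproduced at zero distortion. His proof starts from the classical
parametric formula for the rate-distortion function and then uses Sion's
minimax theorem and Lagrange duality for a divergence constraint. We give a
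proof that needs neither of these two tools. We minimize one exponential
moment and tilt the source at the minimizer. Two one-variable derivatives
show that the tilted source satisfies the divergence constraint and requires
the desired rate. A proof of the classical formula is included, so the
argument is self-contained.
\end{abstract}

\section{Introduction}

When a source is compressed at a rate above its rate-distortion function,
the probability of exceeding the prescribed distortion can be made to decay
exponentially in the block length. This paper concerns a formula from which
the best exponent can be computed.

Let $\mathcal X$ and $\mathcal Y$ be finite source and reproduction
alphabets, and write $\PX$ and $\PY$ for the sets of distributions on them.
Throughout, as in~\cite{Jitsumatsu}, the distortion measure satisfies
\begin{align}
0\le d(x,y)<\infty,\qquad
\min_y d(x,y)=0\quad\text{for every }x\in\mathcal X. \label{eq:d}
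\end{align}
The rate-distortion function of $q\in\PX$ at level $\Delta\ge0$ is
\begin{align}
R(\Delta|q)=\min_{V:\ \Ex_{q,V}[d(X,Y)]\le\Delta} I(q,V),
\end{align}
where $V$ runs over channels from $\mathcal X$ to $\mathcal Y$ and $I$
denotes mutual information. For a memoryless source with distribution $P$,
Marton's exponent~\cite{Marton} at rate $R$ is the least relative entropy
$D(q\|P)$ among all $q$ with $R(\Delta|q)\ge R$. Its inverse, also called the
rate-reliability-distortion function~\cite{HH}, is
\begin{align}
R_{\rm M}(E|\Delta,P)=\sup_{q\in\PX:\ D(q\|P)\le E}R(\Delta|q).
\label{eq:RM}
\end{align}
The supremum is known to be a maximum, but we shall not need this.

Ahlswede~\cite{Ahlswede} showed that $R(\Delta|q)$ can have local maxima in
$q$ that are not global, so (\ref{eq:RM}) is in general not a convex
program. Jitsumatsu~\cite{Jitsumatsu,JitsumatsuISIT} nevertheless reduced it
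to a convex minimization inside a search over two scalars $(\mu,\nu)$.

Our contribution is a simpler proof of his theorem. The difficult half of
the theorem asserts that there is a source within divergence $E$ of $P$
whose rate is as large as the formula predicts. The original proof deduces
this from a minimax theorem and a duality lemma. We write down such a source
for each rate below the predicted one, and check its two properties directly.

\subsection{Earlier work}

The only earlier proof that we know is the one
in~\cite{Jitsumatsu,JitsumatsuISIT}. We keep its opening move, which is to
insert the classical formula for
$R(\Delta|q)$~\cite{Blahut}, \cite[Corollary~8.5]{CK} and then to hold the
distortion multiplier $\nu$ fixed. Ye et al.~\cite{Ye} later recast
(\ref{eq:RM}) as a joint maximization and obtained a faster algorithm; they
do not reprove the two-parameter expression. A tilted source of the form used
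below appears in the work of Rezaei, Charalambous and Stavrou~\cite{RCS} on
robust source coding, where the two multipliers are optimized in the opposite
order.

The device of producing a distribution by minimizing an exponential moment
is borrowed. It underlies the duality theory of
$I$-projections~\cite{Csiszar,BD}, Rogers' construction of martingale
measures~\cite{Rogers}, and the proof of Gordan's theorem
in~\cite[Section~2.2]{BL}. Merhav~\cite{Merhav} relates strategies that
minimize an exponential moment to those that minimize a mean under a tilted
law. What we add is the observation that this device, applied jointly to the
reproduction distribution and to $\rho=1/\mu$, replaces both the minimax
theorem and the duality lemma in~\cite{Jitsumatsu}.

\subsection{Paper organization}

Section~\ref{sec:main} states the theorem, describes the tilted source, and
compares the two proofs. Section~\ref{sec:ex} illustrates the construction.
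The theorem is proved in Section~\ref{sec:proof}, and the classical formula
in the Appendix. Logarithms are natural, and $\Ex_q[f]=\sum_xq(x)f(x)$.

\section{Main Results}\label{sec:main}

\subsection{The parametric expression}

\begin{theorem}[Jitsumatsu~{\cite[Theorem~1]{Jitsumatsu}}]\label{thm}
Let $\mathcal X$ and $\mathcal Y$ be finite and let $d$ satisfy
(\ref{eq:d}). For all $P\in\PX$, $E\ge0$ and $\Delta\ge0$,
\begin{align}
R_{\rm M}(E|\Delta,P)=\sup_{\nu\ge0}\,\inf_{\mu\ge0}
\Big[-\nu\Delta+\mu E+\min_{p\in\PY}G^{(\mu,\nu)}(p|P)\Big],
\label{eq:main}
\end{align}
where
\begin{align}
G^{(\mu,\nu)}(p|P)=
\begin{cases}
\mu\log\sum_xP(x)\big\{\sum_yp(y)\e^{-\nu d(x,y)}\big\}^{-1/\mu},&\mu>0,\\[2pt]
-\log\min_x\sum_yp(y)\e^{-\nu d(x,y)},&\mu=0.
\end{cases}
\end{align}
\end{theorem}

The statement in~\cite{Jitsumatsu} also assumes
$\Delta\le\min_y\sum_xP(x)d(x,y)$. We do not use that restriction.

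\subsection{An explicit source}

Fix $P$, $E$ and $\Delta$ as in Theorem~\ref{thm}. Let $B_\nu$ denote the
infimum over $\mu$ in (\ref{eq:main}). It is finite because
$0\le G^{(\mu,\nu)}(p|P)\le\nu\max_{x,y}d(x,y)$. For $\nu\ge0$ put
\begin{align}
\jmath_{\nu,p}(x)=-\nu\Delta-\log\sum_yp(y)\e^{-\nu d(x,y)},\qquad
F_\nu(q)=\min_{p\in\PY}\Ex_q[\jmath_{\nu,p}].
\end{align}
The sum inside the logarithm is positive and linear in $p$, so
$\jmath_{\nu,p}(x)$ is finite, continuous and convex in $p\in\PY$. In this
notation the classical formula is $R(\Delta|q)=\sup_{\nu\ge0}F_\nu(q)$. The
difficult half of Theorem~\ref{thm} comes from the following lemma, which is
proved in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:tilt}
Let $\nu\ge0$ and $r<B_\nu$. The exponential moment
\begin{align}
S(\rho,p)=\Ex_P\big[\e^{\rho(\jmath_{\nu,p}-r)}\big],
\qquad \rho\ge0,\ p\in\PY,
\end{align}
attains its minimum $S^*$ at some $(\rho^*,p^*)$, and the distribution
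\begin{align}
q^*(x)=P(x)\,\e^{\rho^*(\jmath_{\nu,p^*}(x)-r)}/S^* \label{eq:q}
\end{align}
satisfies $D(q^*\|P)\le E$ and $F_\nu(q^*)\ge r$.
\end{lemma}

\subsection{Comparison with the original proof}

Beyond the classical formula, the proof in~\cite{Jitsumatsu} has four
ingredients, listed here with their numbers in that paper.
\begin{enumerate}
\item Sion's theorem~\cite{Sion} exchanges the maximum over $q$ with the
minimum over $p$ (Lemma~3).
\item A maximum over $q$ with a divergence penalty is evaluated in closed
form (Lemma~4).
\item The maximum over $q$ with a divergence constraint is shown to be
concave in $E$ (Property~2).
\item A supporting line to this concave function converts the constraint
into the penalty (Lemma~5).
\end{enumerate}
Our proof dispenses with the first, third and fourth. Of the second it keeps
one use of Jensen's inequality and the exponential form of (\ref{eq:q}). No
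other general theorem takes the place of Sion's: the proof of our
Lemma~\ref{lem:tilt} uses the existence of a minimum on a compact set, the
convexity of $-\log$, and two derivatives in one variable.

The cases $E=0$ and $\Delta=0$, and sources without full support, need no
separate treatment. By contrast, the fourth ingredient needs an additional
limiting argument at $E=0$. There the constrained maximum generally grows
like $\sqrt E$ and has no supporting line of finite slope.

\section{An Example}\label{sec:ex}

This section is an illustration and is not used in the proof. Take
$\mathcal X=\mathcal Y=\{0,1\}$ with Hamming distortion, let
$0<\Delta\le P(1)<1/2$, and choose $\nu=\log\frac{1-\Delta}{\Delta}$ and
$r<B_\nu$. With $z(x)=(1-\Delta)p(x)+\Delta p(1-x)$ and the binary entropy
function $H_2$, we have $\jmath_{\nu,p}(x)=-\log z(x)-H_2(\Delta)$. Hence
\begin{align}
S(\rho,p)=\e^{-\rho(r+H_2(\Delta))}\sum_xP(x)z(x)^{-\rho}.
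\end{align}
For $\rho>0$, H\"older's inequality shows that the best $z$ is proportional
to $P^{1/(1+\rho)}$. This $z$ comes from some $p\in\PY$, because
$\Delta\le z(1)\le1/2$. Thus (\ref{eq:q}) gives
$q^*\propto P^{1/(1+\rho^*)}$, the tilted source familiar from lossless
coding. If $\rho^*>0$, the equation $\partial S/\partial\rho=0$ becomes
$H_2(q^*(1))-H_2(\Delta)=r$, which says that $R(\Delta|q^*)=r$.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

There are three steps. The first two show that, for each $\nu\ge0$,
\begin{align}
\sup_{q:\ D(q\|P)\le E}F_\nu(q)=B_\nu. \label{eq:fixed}
\end{align}
The third takes the supremum over $\nu$. Directly from the definitions,
\begin{align}
-\nu\Delta+G^{(\mu,\nu)}(p|P)=
\begin{cases}
\mu\log\Ex_P[\e^{\jmath_{\nu,p}/\mu}],&\mu>0,\\
\max_x\jmath_{\nu,p}(x),&\mu=0.
\end{cases}\label{eq:G}
\end{align}

\subsubsection{The upper bound}
Let $D(q\|P)\le E$ and $p\in\PY$. For $\mu>0$, Jensen's inequality gives
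\begin{align}
\Ex_q[\jmath_{\nu,p}]
=\mu D(q\|P)+\mu\,\Ex_q\Big[\log\frac{P\,\e^{\jmath_{\nu,p}/\mu}}{q}\Big]
\le\mu E+\mu\log\Ex_P[\e^{\jmath_{\nu,p}/\mu}].
\end{align}
For $\mu=0$ we use $\Ex_q[\jmath_{\nu,p}]\le\max_x\jmath_{\nu,p}(x)$. By
(\ref{eq:G}), taking the infimum over $p$ and $\mu$ yields
$F_\nu(q)\le B_\nu$.

\subsubsection{The lower bound}
The reverse inequality in (\ref{eq:fixed}) follows from
Lemma~\ref{lem:tilt} on letting $r\uparrow B_\nu$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tilt}]
Write $h_p=\jmath_{\nu,p}-r$, so that $S(\rho,p)=\Ex_P[\e^{\rho h_p}]$.
Choosing $\mu=1/\rho$ in the definition of $B_\nu$ and using (\ref{eq:G}),
we get
\begin{align}
\log S(\rho,p)\ge\rho(B_\nu-r)-E. \label{eq:growth}
\end{align}
This also holds at $\rho=0$, where $S=1$. Since $B_\nu>r$, the continuous
function $S$ tends to infinity with $\rho$, uniformly on the compact set
$\PY$. It therefore has a minimizer $(\rho^*,p^*)$, and (\ref{eq:growth})
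gives $-\log S^*\le E$.

Either $\rho^*=0$ or $\partial S/\partial\rho$ vanishes at the minimizer.
Hence
\begin{align}
D(q^*\|P)=\rho^*\Ex_{q^*}[h_{p^*}]-\log S^*
=\frac{\rho^*}{S^*}\frac{\partial S}{\partial\rho}(\rho^*,p^*)-\log S^*
=-\log S^*\le E.
\end{align}

Now take any $p\in\PY$ and $t>0$, and put
$p_t=(\rho^*p^*+tp)/(\rho^*+t)\in\PY$. Convexity of $h_p$ in $p$ gives
$(\rho^*+t)h_{p_t}\le\rho^*h_{p^*}+th_p$ pointwise, so
\begin{align}
S^*\le S(\rho^*+t,p_t)\le\Ex_P\big[\e^{\rho^*h_{p^*}+th_p}\big]
=S^*\,\Ex_{q^*}[\e^{th_p}].
\end{align}
Thus $\Ex_{q^*}[(\e^{th_p}-1)/t]\ge0$, and letting $t\downarrow0$ gives
$\Ex_{q^*}[h_p]\ge0$. As $p$ was arbitrary, $F_\nu(q^*)\ge r$.
\end{IEEEproof}

\subsubsection{The supremum over $\nu$}
It remains to apply the classical formula, which is proved in the Appendix.

\begin{lemma}\label{lem:rd}
Under (\ref{eq:d}), $R(\Delta|q)=\sup_{\nu\ge0}F_\nu(q)$ for all $q\in\PX$
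and $\Delta\ge0$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
Starting from (\ref{eq:RM}),
\begin{align}
R_{\rm M}(E|\Delta,P)
\stackrel{\rm(a)}{=}\sup_{q:\ D(q\|P)\le E}\ \sup_{\nu\ge0}F_\nu(q)
\stackrel{\rm(b)}{=}\sup_{\nu\ge0}\ \sup_{q:\ D(q\|P)\le E}F_\nu(q)
\stackrel{\rm(c)}{=}\sup_{\nu\ge0}B_\nu.
\end{align}
Here (a) is Lemma~\ref{lem:rd}, (b) exchanges two suprema, and (c) is
(\ref{eq:fixed}). The last expression is the right-hand side of
(\ref{eq:main}).
\end{IEEEproof}

\begin{remark}
One might try to minimize the bracket in (\ref{eq:main}) over $(\mu,p)$ and
tilt $P$ there. That infimum can lie at $\mu=0$, where $G^{(\mu,\nu)}$ need
not be differentiable in $p$, or be approached only as $\mu\to\infty$.
Working with $\rho=1/\mu$ and a rate $r$ strictly below $B_\nu$ removes both
difficulties. Inequality (\ref{eq:growth}) keeps the minimizer away from
$\mu=0$, and $\mu=\infty$ becomes the ordinary point $\rho=0$.
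\end{remark}

\appendix[Proof of Lemma~\ref{lem:rd}]

The argument is standard; compare~\cite{Blahut,CK}. Fix $q$, let $qV$ denote
the output distribution of a channel $V$, and put
\begin{align}
\delta(V)=\Ex_{q,V}[d(X,Y)]-\Delta,\qquad L_\nu(V)=I(q,V)+\nu\delta(V).
\end{align}
For $p\in\PY$, the formula
$W_p(y|x)=p(y)\e^{\jmath_{\nu,p}(x)-\nu(d(x,y)-\Delta)}$ defines a channel.
If $p$ is positive on the support of $qV$, then averaging $\log(V/W_p)$ with
respect to $q(x)V(y|x)$ gives
\begin{align}
L_\nu(V)+D(qV\|p)
=\Ex_q[\jmath_{\nu,p}]+\sum_{x:\,q(x)>0}q(x)\,
D\big(V(\cdot|x)\,\|\,W_p(\cdot|x)\big).
\end{align}
The choice $p=qV$ shows that $L_\nu(V)\ge F_\nu(q)$ for every $V$. The choice
$V=W_p$ shows that $L_\nu(W_p)\le\Ex_q[\jmath_{\nu,p}]$ for every $p$. Hence
\begin{align}
F_\nu(q)=\min_VL_\nu(V). \label{eq:L}
\end{align}
Restricting the minimum to channels with $\delta(V)\le0$ gives
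$F_\nu(q)\le R(\Delta|q)$.

Conversely, let $r<R(\Delta|q)$. Then the origin lies outside the planar set
\begin{align}
K=\{(u,v):\ u\ge\delta(V)\text{ and }v\ge I(q,V)-r\text{ for some }V\}.
\end{align}
This set is closed and convex, because the channels form a compact convex set
on which $\delta$ and $I(q,\cdot)$ are continuous and convex. Its point
$(a,b)$ nearest to the origin therefore satisfies
$au+bv\ge a^2+b^2>0$ for all $(u,v)\in K$. Since $u$ and $v$ can be increased
without leaving $K$, we have $a,b\ge0$. By (\ref{eq:d}) some channel has zero
distortion, so $K$ contains a point with $u=-\Delta\le0$, which forces $b>0$.
With $\nu=a/b$ we obtain $L_\nu(V)>r$ for every $V$, and so $F_\nu(q)>r$ by
(\ref{eq:L}). Letting $r\uparrow R(\Delta|q)$ proves the lemma.
\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{Jitsumatsu}
Y.~Jitsumatsu, ``Computation of the optimal error exponent function for
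fixed-length lossy source coding in discrete memoryless sources,''
arXiv:2312.03784, 2023.

\bibitem{Marton}
K.~Marton, ``Error exponent for source coding with a fidelity criterion,''
\emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, pp.~197--199, 1974.

\bibitem{HH}
A.~N. Harutyunyan and E.~A. Haroutunian, ``On properties of
rate-reliability-distortion functions,'' \emph{IEEE Trans. Inf. Theory},
vol.~50, no.~11, 2004.

\bibitem{Ahlswede}
R.~Ahlswede, ``Extremal properties of rate-distortion functions,''
\emph{IEEE Trans. Inf. Theory}, vol.~36, no.~1, pp.~166--171, 1990.

\bibitem{JitsumatsuISIT}
Y.~Jitsumatsu, ``Computation of Marton's error exponent for discrete
memoryless sources,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023,
pp.~1372--1377. See also arXiv:2304.11558.

\bibitem{Blahut}
R.~E. Blahut, ``Computation of channel capacity and rate-distortion
functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~4, pp.~460--473,
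1972.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for
Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\bibitem{Ye}
J.~Ye, S.~Wu, L.~Chen, W.~Zhang, H.~Wu, and H.~Wu, ``Efficient computation of
Marton's error exponent via constraint decoupling,'' arXiv:2507.19816, 2025.

\bibitem{RCS}
F.~Rezaei, C.~D. Charalambous, and P.~A. Stavrou, ``Rate distortion function
for a class of relative entropy sources,'' arXiv:1305.1230, 2013.

\bibitem{Csiszar}
I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and
minimization problems,'' \emph{Ann. Probab.}, vol.~3, no.~1, pp.~146--158,
1975.

\bibitem{BD}
B.~Bhattacharya and R.~L. Dykstra, ``A general duality approach to
$I$-projections,'' \emph{J. Statist. Plann. Inference}, vol.~47, 1995.

\bibitem{Rogers}
L.~C.~G. Rogers, ``Equivalent martingale measures and no-arbitrage,''
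\emph{Stochastics Stochastics Rep.}, vol.~51, pp.~41--49, 1994.

\bibitem{BL}
J.~M. Borwein and A.~S. Lewis, \emph{Convex Analysis and Nonlinear
Optimization}, 2nd ed. Springer, 2006.

\bibitem{Merhav}
N.~Merhav, ``On optimum strategies for minimizing the exponential moments of
a given cost function,'' arXiv:1103.2882, 2011.

\bibitem{Sion}
M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8,
no.~1, pp.~171--176, 1958.

\end{thebibliography}
\end{document}
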